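# On the Asynchronous Learning of a Shared Centroid Dictionary: An Exponential Lower Bound with Two Clients on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid-based compression lets federated clients describe their weights through a shared dictionary of scalar centroids. We study the time needed to fit this dictionary asynchronously under favorable conditions: weights are frozen, messages arrive instantly, and every centroid is the exact pooled mean given each client's latest report. We construct instances with two clients, $5m+1$ centroids and $O(m)$ real values on which synchronous Lloyd iteration stops within $44m$ rounds. If the clients instead take turns, each performing at least four Lloyd steps per turn or running to convergence, then **every** fair order needs at least $2^m$ turns. Single steps are also slow when their timing is random. Under Poisson clocks with fixed rates, or rounds that each client misses independently with any fixed probability in $(0,1)$, the process needs $2^{\Omega(m)}$ updates with probability $1-2^{-\Omega(m)}$. All these executions start from the same dictionary and end at the same dictionary.

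## 1 Introduction

Weight clustering replaces the entries of a layer by indices into a short table of scalars [7]. The table is usually fitted by Lloyd's method, which alternates nearest-centroid assignment with recomputation of means.

Bai, Dong and Qin [2] build asynchronous federated learning around this representation. Their clients maintain estimates of a shared dictionary, warm-start Lloyd iterations from it, and retain only the latest message from each sender. Their cost analysis takes the number of clustering iterations to be small. Their convergence analysis treats the dictionary as an auxiliary variable, so the time it takes to settle is not addressed.

There are reasons to expect asynchrony to be harmless here. The scalar clustering problem can be solved exactly in polynomial time [6]. With exact aggregation, every asynchronous update that changes an assignment lowers the pooled distortion. Moreover, slow executions of local search often depend on a specially chosen order of moves, which random timing might destroy. This leads to our question:

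*Can asynchrony alone make a shared scalar dictionary exponentially slower to learn, without an adversarial order of clients?*

We show that it can. The cause is an overshoot. Suppose a centroid holds one value at $0$, and its cell expands to include a value of equal weight at $10$ and a very light value at $3$. If the owner of $10$ reports first, the centroid moves to $5$, and the later report of $3$ pulls it back. We arrange for such reversals to restart the remainder of the computation.

Our contributions, stated precisely in Theorem 1, are as follows.

- **A lower bound for every order.** With two clients and at least four local steps per turn, every fair order takes exponentially many turns on our instances.
- **A lower bound for random timing.** On the same instances, single steps take exponential time with high probability under Poisson clocks or any fixed positive rate of independent dropout.
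- **A separation from synchronous execution.** From the same start, synchronous iteration reaches the same output in linearly many rounds.

These are worst-case results in which the number of centroids grows with the data. They concern the exact-aggregation model of Section 3. They do not analyze the training protocol of [2], which also changes the weights and mixes tables using push-sum masses.

## 2 Related Work

### 2.1 Asynchronous and Distributed Learning

Exchanging cluster counts and sums gives an exact synchronous implementation of Lloyd's method [4]. Updating one data block while keeping the other blocks' statistics is the hard-assignment form of incremental EM, due to Neal and Hinton [10]. Nowak [11] develops distributed EM along these lines, including several local steps per visit. We analyze this hard-assignment scheme.

For gradient methods, suitable asynchronous algorithms retain the leading terms of centralized rates [5, 13]. Those analyses do not bound the time until cluster assignments stop changing.

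### 2.2 Worst-Case Complexity of Clustering

On the line, Dasgupta [3] and Har-Peled and Sadri [8] give linear lower bounds for Lloyd's method. The latter also give an upper bound polynomial in the number of points and their spread. Superpolynomial lower bounds were proved in high dimension by Arthur and Vassilvitskii [1], and in the plane by Vattani [15].

The closest result is that of Manthey and van Rhijn [9], who prove an exponential lower bound on the line for the Hartigan–Wong method. That method may move a point to a centroid that is not closer, and their bound uses a specific choice of moves. Here an active client assigns all its values to nearest centroids, and we do not choose the order of clients.

We borrow from [9, 15] the chain of shrinking gadgets in which each restarts the next twice. Exponential bounds for every order of moves are known for other local search problems [12]. Our overshoots act like hazards in asynchronous circuits [14]. The new ingredient is their realization by stale scalar assignments, inside a counter that tolerates arbitrary timing elsewhere.

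## 3 Problem Formulation

Clients $A$ and $B$ hold multisets of real values, $n$ in total. Each value $x$ has a label $z(x)\in\{1,\dots,K\}$. Each client reports the count and sum of its values under every label. The latest reports determine the dictionary

$$
c_k=\operatorname{mean}\{x:z(x)=k\}. \tag{1}
$$

Initially, both clients assign their values to nearest entries of a common starting dictionary. No cluster will ever be empty in our instances.

In a **step**, one or both clients assign all their values to nearest current centroids, and then (1) is recomputed. A value keeps its label if that label is still nearest. A joint step is an ordinary Lloyd iteration on the pooled data.

An **activation** is either one joint step or a finite, nonempty sequence of steps by one client. The latter needs just one outgoing report, since the other client's statistics do not change. An activation that runs to local convergence can be padded with steps that change nothing.

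An execution is **fair** if each client steps infinitely often. Every change of labels strictly decreases $\sum_x(x-c_{z(x)})^2$. Hence every fair execution reaches a **stable** assignment, which neither client changes. We write $T$ for the number of activations that change a label.

## 4 An Exponentially Slow Centroid Dictionary

### 4.1 Overview of the Construction

The instance consists of $m$ stages from left to right. Stage $i$ is the *parent* of stage $i+1$, its *child*. Each stage has a counter running from $0$ to $25$.

While climbing to $14$, a stage resets its child. It then waits for the child to finish. Passing $14$ starts a race between the clients, which can produce two successive overshoots and reset the child again. The stage waits a second time at $24$, and then finishes.

### 4.2 Anchors and Movable Points

Let $\varepsilon$ be the reciprocal of a sufficiently large absolute integer. We use weighted points and later replace weights by multiplicities. All lengths in stage $i$ are multiplied by $\varepsilon^{9(i-1)}$. Weights are the same in every stage.

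A stage has centroids $c_1,\dots,c_5$, with *anchor* points of weights $1,1,1000,1000,1$. Write $c_0$ for the parent's last centroid. For stage $1$, it is an additional centroid with an anchor of weight $3$ at the origin.

*Gap* $j$ lies between the anchors of $c_{j-1}$ and $c_j$. A *coordinate* in this gap is the signed distance from its left anchor, divided by the unit $\lambda_j$ below. Each gap contains movable points, each with a *rank*.

| Gap $j$ | Unit $\lambda_j$ | Length in units | Movable points (rank) |
|---|---|---|---|
| 1 | $\varepsilon^{-3}$ | 2 | $r_1,\dots,r_{25}$ (1) |
| 2 | $1$ | 2 | $u$ (2); $\ell_2$ (3); $e_2,f_2$ (14) |
| 3 | $\varepsilon^2$ | 22 | $a$ (2); $\ell_3$ (4); $b$ (5); $t$ (6); $e_3,f_3$ (13) |
| 4 | $1$ | 2 | $v$ (7); $\ell_4$ (8); $e_4,f_4$ (12) |
| 5 | $\varepsilon^7$ | 96 | $g_1,g_2$ (7); $\ell_5,d$ (9); $e_5$ (11) |

A point of rank $k$ in gap $j$ has weight $\varepsilon^k/\lambda_j$, except that $u$ has weight $20\varepsilon^2$ and $v$ has weight $42000\varepsilon^7$.

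Client $B$ owns $b,v,g_1,g_2$ and the $r_k$ with $k$ odd. Client $A$ owns everything else.

A **state** assigns every anchor to its own centroid and every movable point to one of the two centroids bordering its gap. A point's name also denotes its bit: $1$ for the left centroid and $0$ for the right. We require $g_1\ge g_2$, and put

$$
g=g_1+g_2,\qquad h=\sum_{k=1}^{25}r_k,\qquad \beta_j=\frac{c_{j-1}+c_j}{2}.
$$

A stage is:

- **at rest** if $g=d=e_5=0$ and $\ell_5=1$;
- **low** if $g=0$ and either $\ell_5=0$ or $d=1$.

The parent of stage $1$ is regarded as permanently at rest.

### 4.3 Placement of the Points

The points $b,a$ have coordinates $3,10$ in gap $3$. The points $g_1,g_2,d$ have coordinates $12,30,47$ in gap $5$.

The other movable points are *tuned* using two reference states. In both, the parent is at rest and all counter bits of the child are $1$. Within the stage, the bits equal to $1$ are

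$$
\begin{aligned}
\mathsf W_1&:\ r_1,\dots,r_{14},\ \ell_2,\dots,\ell_5;\\
\mathsf W_2&:\ r_1,\dots,r_{24},\ \ell_2,\dots,\ell_5,\ e_2,e_3,e_4,\ u,a,b.
\end{aligned}
$$

The following table gives points a reference state and a *driver*, matched in the order listed. A superscript $+$ refers to the child.

| Points | Reference | Drivers |
|---|---|---|
| $\ell_2,\ell_3,\ell_4,\ell_5$ | $\mathsf W_1$ | $r_{14},\ell_2,\ell_3,\ell_4$ |
| $u$ | $\mathsf W_1$ | $r_{15}$ |
| $t,v$ | $\mathsf W_2$ | $b,t$ |
| $e_5,e_4,e_3,e_2,r_{15}$ | $\mathsf W_1$ | $r_{25}^+,e_5,e_4,e_3,e_2$ |
| $f_4,f_3,f_2,r_{25}$ | $\mathsf W_2$ | $e_5,f_4,f_3,f_2$ |

Such a point, in gap $j$ and with reference $\mathsf W$, is placed at

$$
\tfrac12\Big(\beta_j(\mathsf W)+\beta_j(\mathsf W\text{ with the driver's bit flipped})\Big). \tag{2}
$$

Every remaining counter point $r_k$ is placed at

$$
\beta_1(\mathsf W_1)+\tfrac23\varepsilon\,(k-15.5). \tag{3}
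$$

In stage $m$, we omit all $e_j,f_j$ and use (3) for $r_{15},r_{25}$ as well. Conditions (2) and (3) are linear equations in the tuned positions. Lemma 1 shows that they have a unique solution.

The starting dictionary consists of the centroids of the all-zero state, with the leftmost centroid decreased by $1$.

### 4.4 Convergence Time Analysis

#### 4.4.1 Assumptions

We consider three alternative timing models.

**(S) Synchronous rounds.** Every activation is a joint step.

**(D) Arbitrary turns.** The execution is fair. Every activation belongs to one client, and either has at least four steps or runs to local convergence. The order may depend on the entire instance and history.

**(P) Random timing.** Independently of the past, each activation belongs to $A$ alone with probability $q_A>0$, belongs to $B$ alone with probability $q_B>0$, and is otherwise a joint step. A single-client activation may have any finite positive length, chosen from the history. Such executions are almost surely fair.

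#### 4.4.2 Main theorem

**Theorem 1 (Exponential cost of asynchrony).** *There is an absolute constant $C$ with the following property. For every $m\ge1$, there are $n\le Cm$ unweighted real values, with repetitions, divided between two clients, and a starting dictionary of $K=5m+1$ centroids, such that:*

1. *Under (S), $T\le44m$.*
2. *Under (D), every execution has $T\ge2^m$.*
3. *Under (P), with $p=q_A^5q_B^8$,*
$$
\Pr\big[T\ge e^{p(m-1)/4}\big]\ \ge\ 1-e^{-p(m-1)/4}.
$$

*Every fair execution ends at the same assignment and dictionary. All input numbers are rationals of bit length polynomial in $m$.*

Independent Poisson clocks satisfy (P), with $q_A,q_B$ proportional to their rates. So do rounds that each client misses independently with probability $\delta\in(0,1)$, its previous report being reused. After empty rounds are deleted, $q_A=q_B=\delta/(1+\delta)$.

Part 2 also covers single steps in the periodic order $AAAABBBB$. A constant bound on staleness therefore does not prevent the slowdown.

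## 5 Conclusion

Exact aggregation and monotone descent do not make asynchronous dictionary learning efficient in the worst case. On one family of two-client scalar instances, synchronous iteration is linear, while every fair order of sufficiently long turns is exponential. So is single-step iteration with any fixed dropout rate, with high probability.

The construction has a very large constant $C$ and an exponentially wide range of scales, so it does not predict typical behavior with a small dictionary. It measures the time to exact stability, rather than to approximate distortion. It also does not cover strict alternation with one, two or three steps per turn.

## A Appendix Overview

Appendix B proves Theorem 1. Lemmas 1–3 reduce the clustering process to Boolean rules. Lemma 4 identifies its unique endpoint. Lemmas 5 and 6 establish the two calls from a stage to its child.

## B Detailed Convergence Time Analysis

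### B.1 Notation

We measure lengths in the scale of the stage under discussion. On this scale, the child's ranks increase by $9$ and the parent's ranks decrease by $9$. All implicit constants are independent of $m$ and $\varepsilon$.

A state is **consistent** if, within each gap, each client's bits are nonincreasing from left to right. A counter is a **prefix** if exactly $r_1,\dots,r_h$ equal $1$. The **forward bits** are

$$
\ell_2,\dots,\ell_5,\ u,a,b,t,v,g_1,g_2,d.
$$

We write $x\gets y$ if a step involving the owner of $x$ gives it the bit $y$, evaluated before that step. Brackets denote indicators. To *set* a bit is to make it $1$, and to *clear* it is to make it $0$.

### B.2 Update Rules

**Lemma 1 (Geometry).** *Equations (2) and (3) have a unique solution, of polynomial rational bit length. In every state:*

1. *In gaps $1,2,4$, the boundary $\beta_j$ and the movable points have coordinate $1+O(\varepsilon)$. The adjacent centroids have coordinates $O(\varepsilon)$ and $2+O(\varepsilon)$.*
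2. *In gaps $3,5$, the coordinates are as follows, within $0.2$ for centroids and $0.1$ for boundaries.*

| $(u,a)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| $c_2$ | −20 | 0 | 5 | −5 |
| $c_3$ | 22 | 22 | 22 | 22 |
| $\beta_3$ | 1 | 11 | 13.5 | 8.5 |

| $(v,g)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ |
|---|---|---|---|---|---|---|
| $c_4$ | −42 | −42 | −42 | 0 | 0 | 0 |
| $c_5$ | 46 | 63 | 96 | 46 | 63 | 96 |
| $\beta_5$ | 2 | 10.5 | 27 | 23 | 31.5 | 48 |

*Within $0.1$, the points $\ell_3,e_3$ have coordinate $1$, the points $t,f_3$ have coordinate $13.5$, and $\ell_5,e_5$ have coordinate $2$. Every step takes a consistent state to a consistent state.*

*Proof.* Consider the box of tuned positions with coordinates within $\sqrt\varepsilon$ of $1$ in gaps $1,2,4$, and within $0.1$ of the stated values in gaps $3,5$.

Every cluster has mass $\Theta(1)$. A rank-$k$ point has moment $O(\varepsilon^k)$ about either adjacent anchor. Thus the distances of the centroids from their anchors are $O(\varepsilon^{-2})$ for $c_0$, $O(\varepsilon)$ for $c_1$, $O(\varepsilon^2)$ for $c_2,c_3$, and $O(\varepsilon^7)$ for $c_4,c_5$. This gives the claims about centroids and boundaries in part 1.

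Up to $O(\sqrt\varepsilon)$, the coordinates in gaps $3$ and $5$ are

$$
c_2=\frac{10a-20(1-u)}{1+a},\qquad c_3=\frac{22000+10(1-a)}{1001-a},
$$

$$
c_4=\frac{12g_1+30g_2-42000(1-v)}{1000+g},\qquad c_5=\frac{138-12g_1-30g_2}{3-g}.
$$

These give the tables. Consequently, the affine map defined by (2) and (3) sends the box into itself.

Tuned points have total weight $O(\varepsilon)$ in any cluster, so this map is a contraction in the maximum norm on positions. Its unique fixed point lies in the box and satisfies the claims about movable points. Cramer's rule gives the bit length.

Finally, the centroids are increasing and every boundary is strictly inside its gap. A step therefore leaves anchors in place. It sets the active clients' bits to the left of each boundary and clears those to the right, preserving consistency. ∎

**Lemma 2 (Effect of one point).** *Setting a rank-$k$ bit moves its two adjacent centroids to the right by $\Theta(\varepsilon^k)$, with these exceptions:*

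- *If $u=a=1$, setting $\ell_3$, $e_3$ or $b$ moves $c_2$ left by that order.*
- *If $g=0$, setting $d$ moves $c_5$ left by that order.*

*In these cases, setting $b$ lowers $\beta_3$ by $\Theta(\varepsilon^5)$, and setting $d$ lowers $\beta_5$ by $\Theta(\varepsilon^9)$. Moreover,*

$$
\beta_2=\beta_2(\mathsf W_1)+\tfrac12\varepsilon(h-14)+O(\varepsilon^2), \tag{4}
$$

*and, when the parent is at rest,*

$$
\beta_1=\beta_1(\mathsf W_1)+\tfrac23\varepsilon(h-14)+O(\varepsilon^2). \tag{5}
$$

*The positions satisfy $r_1<\dots<r_{25}$ and*

$$
\ell_2<e_2<u<f_2,\quad \ell_3<e_3<a<\min(f_3,t),\quad \ell_4<e_4<f_4,\quad \ell_5<e_5<d. \tag{6}
$$

*Proof.* Move a point of weight $w$ at $x$ from the right cluster to the left one. If their masses are $M_R,M_L$, the left and right centroids change by

$$
\frac{w(x-c_L)}{M_L+w}\qquad\text{and}\qquad\frac{w(c_R-x)}{M_R-w}.
$$

Lemma 1 gives the signs and orders. For $b$ and $d$ in the exceptional cases, the sums of the two changes are at most

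$$
\varepsilon^5\Big(-\frac{1.8}{2}+\frac{19.2}{1000}+o(1)\Big)<0,\qquad
\varepsilon^9\Big(\frac{89.2}{1000}-\frac{0.8}{3}+o(1)\Big)<0.
$$

Each counter point raises $c_1$ by $\varepsilon(1+O(\varepsilon))$. When the parent has $g=0$, it raises $c_0$ by $\varepsilon(1+O(\varepsilon))/3$. The other bits that can vary in (4) and (5) have rank at least $2$, which proves both formulas.

The orders in gaps $1,2$ now follow from (2)–(5). In gaps $3,4$, equation (2) gives $\ell_j<\beta_j(\mathsf W_1)<e_j$. Also $f_4-e_4=\Theta(\varepsilon^2)$, because $a$ is set in $\mathsf W_2$ but not in $\mathsf W_1$. The points $\ell_5,e_5$ lie below $\beta_5(\mathsf W_1)$ by $\Theta(\varepsilon^8)$ and $\Theta(\varepsilon^{10})$, respectively. The remaining inequalities follow from the coordinates in Lemma 1. ∎

**Lemma 3 (Switching rules).** *In every consistent state, the forward bits obey*

$$
\begin{aligned}
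\ell_2&\gets[h\ge14], & u&\gets[h\ge15], & a&\gets u,\\
\ell_3&\gets\ell_2\vee a, & b&\gets u\vee a, & t&\gets u\wedge a\wedge\neg b,\\
\ell_4&\gets\ell_3, & v&\gets t\wedge b, & d&\gets v\wedge[g=2],\\
\ell_5&\gets\ell_4\vee v\vee[g>0].
\end{aligned} \tag{7}
$$

*Also, $g\gets\min(g+1,2)$ if $v=1$, and $g\gets\max(g-1,0)$ if $v=0$.*

*The counter obeys:*

- **(C1)** *If the parent is low, every $r_k\gets0$.*
- **(C2)** *If the parent is at rest and the counter is a prefix with $h<25$, only $r_{h+1}$ can change. Its rule is $r_{h+1}\gets1$, except that $r_{15}\gets e_2$ and $r_{25}\gets f_2$ in stages before the last.*

*In stages before the last:*

- **(R1)** *If $v=g=0$ and $h^+<25$, then $e_5\gets0$.*
- **(R2)** *If the counter is the prefix $14$ and only $\ell$-bits are set in gaps $2$–$5$, then $e_j,f_j\gets0$ for $j=2,3,4$.*
- **(R3)** *If the counter and forward bits are as in $\mathsf W_1$, then $e_5\gets[h^+=25]$ and $e_j\gets e_{j+1}$ for $j=2,3,4$.*
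- **(R4)** *If the forward bits are as in $\mathsf W_2$, then $e_5\gets[h^+=25]$, $f_4\gets e_5$ and $f_3\gets f_4$. Further, $f_2\gets0$ for $h<24$, $f_2\gets f_3$ for the prefix $24$, and $f_2\gets1$ for $h=25$.*

*Proof.* A boundary depends only on its own gap and the two neighboring gaps. By (2), a point whose driver has rank $k$ lies at distance $\Theta(\varepsilon^k)$ from both reference boundaries. Bits of rank greater than $k$ cannot overcome this margin. We therefore need only compare bits of rank at most $k$ with the reference, using Lemma 2 for signs and (6) for consistency.

*Gap 1.* A low parent lowers $\beta_1$ by $\Theta(1)$, since its $\ell_5,d$ have rank $0$ on this scale. The other deviations from $\mathsf W_1$ contribute $O(\varepsilon)$. This proves (C1).

For a parent at rest, (3) and (5) give $r_k\gets[h\ge k-1]$ for points placed by (3). A point $r_k$ placed by (2) is set if $h\ge k$ and cleared if $h\le k-2$.

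It remains to consider the prefix $k-1$, where only gap $2$ can differ from the reference. If the driver is $0$, consistency makes every bit in gap $2$ at most its reference value. If the driver is $1$, every bit is at least its value in the flipped reference. This proves (C2).

*Gap 2.* Formula (4) gives the rules for $\ell_2,u$, and for $f_2$ when $h\ne24$.

*Gap 3.* The first table in Lemma 1 gives the rules for $a,b$. It sets $\ell_3$ unless $u=a=0$. In that case the driver $\ell_2$ decides. Since $u=1$ implies $\ell_2=1$, this is the stated rule.

The table clears $t$ unless $u=a=1$. In that case $\ell_2=\ell_3=1$, so the driver $b$ decides. Its effect on $\beta_3$ is negative, giving $t\gets\neg b$.

*Gap 4.* Every bit in gaps $3,4,5$ has a positive effect on $\beta_4$. Only $a$ has smaller rank than $\ell_3$, and $a=1$ implies $\ell_3=1$. Hence $\ell_4\gets\ell_3$.

The point $v$ is set precisely when $a=\ell_3=b=t=1$, because a deficit in any of the first three bits outweighs $t$. By consistency, this condition is $t\wedge b$.

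*Gap 5.* The second table gives the rules for $g,d$. It sets $\ell_5$ unless $v=g=0$, when the driver $\ell_4$ decides.

For (R1), any deviation of $\ell_4,\ell_5,d$ from the reference lowers $\beta_5$. The child's counter points have equal effects up to a factor $1+O(\varepsilon)$, and $e_5$ lies half of one such effect below the reference boundary. One missing counter bit therefore clears $e_5$.

*Remaining rules.* Under (R2), the boundaries $\beta_2,\beta_3,\beta_4$ are at most their values in $\mathsf W_1$, and hence below the corresponding $e_j,f_j$.

Under (R3) and (R4), the rule for $e_5$ follows from (R1) and (2). For each other point, all bits of smaller rank than its driver agree with the reference. Only the equal-rank pairs $(e_3,f_3)$ and $(e_4,f_4)$ need attention. In $\mathsf W_1$, $a=0$ forces $f_3=0$. In $\mathsf W_2$, $a=1$ forces $e_3=1$. Finally, the bit inequality $f_4\le e_4$ ensures that any deviation in the last pair reinforces the driver's decision. ∎

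All comparisons in this proof are strict. Applied to the all-zero state, the rules and (6) clear every bit except $r_1$ in stage $1$. Decreasing the leftmost centroid by $1$ clears that bit too. Thus the starting dictionary induces the all-zero state, and every subsequent state is consistent.

### B.3 Key Quantities

Time is counted in steps. A **run of a stage** is an interval $[\tau,\tau']$ such that:

- $h=0$ at time $\tau$;
- $\tau'$ is the first later time at which $h=25$;
- the parent is at rest throughout $[\tau,\tau')$.

Apart from consistency, nothing is assumed about the other bits at time $\tau$.

By (C2), the counter remains a prefix throughout a run and rises one point at a time. Successive counter points have different owners, so they are set in different activations. Each run therefore contains the beginnings of at least $24$ activations that change a label.

### B.4 Key Lemmas

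**Lemma 4 (Unique endpoint).** *There is exactly one stable consistent state. In it, every counter equals $25$.*

*Proof.* Existence follows from the termination of fair executions. In a stable state, every counter is a prefix, and the forward rules give

$$
a=b=u,\qquad t=v=g=d=0,\qquad \ell_2=\dots=\ell_5=[h\ge14].
$$

Consider a stage whose parent is not low. If $h<25$, the parent is at rest, by (R1) or by the convention for stage $1$. Then (C2) forces $h\in\{14,24\}$, and the stage cannot be the last. In all cases $h\ge14$, so the stage is not low.

Induction from the left shows that no stage is low and that the last counter is $25$.

Now suppose $h^+=25$. If $h=14$, stability and (R3) give $e_2=1$, so $r_{15}$ would change. If $h=24$, stability and (R4) give $f_2=1$, so $r_{25}$ would change. Induction from the right gives $h=25$ everywhere. The forward rules, (R4) and consistency then determine every remaining bit. ∎

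**Lemma 5 (First call).** *In a fair execution, every run of stage $i<m$ contains a run of stage $i+1$ that ends before $r_{15}$ is set. Immediately after $r_{15}$ is set, the forward bits are as in $\mathsf W_1$.*

*Proof.* Divide the rise from $0$ to $14$ into seven intervals, each increasing $h$ by two. Each interval includes a step of each client, and all these steps start with $h<14$. Lemma 3 clears the following bits by the indicated times and keeps them cleared.

| End of interval | Bits cleared |
|---|---|
| 1 | $\ell_2,u$ |
| 2 | $a,t$ |
| 3 | $\ell_3,b,v$ |
| 4 | $\ell_4,d,g_2$ |
| 5 | $g_1$ |
| 6 | $\ell_5$ |
| 7 | the child's counter, by (C1) |

By (6), when $h$ reaches $14$, all bits in gaps $2$–$5$ are zero. Lemma 4 guarantees a first later time $\sigma$ with $h^+=25$.

Up to time $\sigma$, the counter stays at $14$ and only $\ell$-bits can be set in gaps $2$–$5$. Indeed, the forward rules, (R1), (R2) and (C2) preserve this assertion at every step starting before $\sigma$.

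During this period, successive steps of $A$ set $\ell_2,\ell_3,\ell_4,\ell_5$, and these bits stay set. Until $\ell_5$ is set, the stage is low. The child's counter is therefore still zero immediately after that step. From then until $\sigma$, the stage is at rest, so this interval is a run of the child.

The forward bits are now as in $\mathsf W_1$. Their rules preserve them in every step starting with $h=14$, including the step that sets $r_{15}$. ∎

**Lemma 6 (Second call).** *In the setting of Lemma 5, suppose the steps after $r_{15}$ is set begin with the following pattern of single-client steps:*

$$
B^{\ge0}\ A^{\ge3}\ B^{\ge4}\ A^{\ge1}\ B^{\ge4}\ A. \tag{8}
$$

*Then the run contains a second run of the child, starting at the end of this pattern.*

*Proof.* The initial steps of $B$ change no forward bit of the stage. The $\ell$-bits remain set throughout. By Lemma 3, the next four blocks cause these changes:

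| Block | Forward changes, in order | Counter |
|---|---|---|
| $A^{\ge3}$ | $u=1$; $a=1$; $t=1$ | 16 |
| $B^{\ge4}$ | $b=1$; $v=1$; $g=1$; $g=2$ | 17 |
| $A^{\ge1}$ | $t=0$ and $d=1$ | 18 |
| $B^{\ge4}$ | $v=0$; $g=1$; $g=0$ | 19 |

After the third step of the last block, $g=0$ and $d=1$, so the stage is low. The fourth step clears all of $B$'s counter bits in the child. Further steps of $B$ keep them cleared, since $d$ belongs to $A$.

The final step of $A$ also starts from a low state, so it clears the rest of the child's counter. It simultaneously clears $d$ and, by (R1), $e_5$. Thus

$$
h=20,\qquad h^+=0,\qquad e_5=f_2=0,
$$

where $f_2=0$ follows from (4). The forward bits are as in $\mathsf W_2$.

Let $\sigma$ be the next time with $h^+=25$, which exists by Lemma 4. As long as the stage's run lasts and $\sigma$ has not passed, the forward bits are unchanged and $e_5=0$. The stage is therefore at rest.

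It remains to show that the stage cannot finish by time $\sigma$. By (R4), the next step of $A$ clears $f_4$, and the following step of $A$ clears $f_3$. Both start with $h<24$, because $A$ owns $r_{22}$ and $r_{24}$. Hence $f_2$ remains zero through these steps. Afterwards, (R4) keeps $f_4=f_3=f_2=0$ up to time $\sigma$. By (C2), $r_{25}$ is not set by then. ∎

### B.5 Main Theorem and Proof

*Proof of Theorem 1.*

**Step 1: size and output.** Every weight is an integer multiple of $\varepsilon^{14}$. Replace a point of weight $w$ by $w\varepsilon^{-14}$ copies. Copies always receive the same label, so the dynamics are unchanged. Since $\varepsilon$ is an absolute constant, $n\le Cm$. Lemma 1 gives the bit length, and Lemma 4 gives the common output.

**Step 2: synchronous rounds.** Under (S), clusters are nonempty intervals of the pooled sorted data. Moving either end of such an interval to the right cannot decrease its mean. The synchronous update is therefore order-preserving in the bits.

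It starts from the least state, so no bit ever decreases. There are at most $44m$ movable points before replication, which proves part 1.

**Step 3: arbitrary turns.** The execution begins with a run of stage $1$, by Lemma 4. Under (D), after padding, the steps form alternating blocks of length at least four. Since $B$ owns $r_{15}$, pattern (8) occurs in every run of a stage before the last.

By Lemmas 5 and 6, every such run contains two disjoint runs of the child. There are consequently at least $2^{m-1}$ disjoint runs of stage $m$. Section B.3 gives $T\ge24\cdot2^{m-1}$, which proves part 2.

**Step 4: random timing.** For a run of stage $i<m$, let $\mathcal G$ be the event that the thirteen activations following the one that sets $r_{15}$ are

$$
AAA\ BBBB\ A\ BBBB\ A.
$$

Given the history up to that step, $\mathcal G$ has probability $p$, and it implies (8). Its outcome is known before the run ends, since $h\le20$ while the pattern is being followed.

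Give each run of stage $m$ the count $Z=1$. For an earlier stage, let $Z'$ be the count of its first call. On $\mathcal G$, let $Z''$ be the count of its second call and put $Z=Z'+Z''$. Otherwise put $Z=Z'$. Thus $Z$ counts disjoint runs of stage $m$.

All these runs start at stopping times. We claim that

$$
\mathbb E\big[Z^{-1}\mid\text{history at the start of the run}\big]\le(1-p/2)^{m-i}. \tag{9}
$$

This holds for $i=m$. Suppose it holds for the child, with bound $\mu$. The count $Z'$ is known before $r_{15}$ is set, and the second call starts once $\mathcal G$ is known. Using

$$
\frac1{Z'+Z''}\le\frac14\Big(\frac1{Z'}+\frac1{Z''}\Big),
$$

successive conditioning bounds the expectation in (9) by

$$
(1-p)\mu+\tfrac p4\mu+\tfrac p4\mu=(1-p/2)\mu.
$$

This proves (9). For the initial run, $T\ge Z$ and $\mathbb E[Z^{-1}]\le e^{-p(m-1)/2}$. Markov's inequality yields

$$
\Pr\big[T<e^{p(m-1)/4}\big]\le e^{p(m-1)/4}\,\mathbb E[Z^{-1}]\le e^{-p(m-1)/4},
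$$

which proves part 3. ∎
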